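# How Far Backward? Divergence and Exact Complexity of Decentralized Stochastic Backward Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Stochastic Backward Aggregation (DSBA) combines two implicit methods, Point-SAGA and P-EXTRA. Each of them converges for every step size, and large steps give a square-root dependence on the condition number $\kappa$. We ask whether DSBA inherits these properties, and show that it does not.

(i) On every network, once each node holds enough samples, there is a sparse ridge regression problem on which DSBA diverges in mean square for a whole interval of step sizes, and on which no step size beats order $\kappa$.

(ii) For strongly monotone cocoercive operators, with $q$ samples per node and graph condition number $\kappa_g$, optimally tuned DSBA has worst-case complexity $\Theta(\kappa+q+\sqrt{\kappa\kappa_g})$, unless the mixing matrix is within $O(q^{-2})$ of the identity. This threshold is sharp up to a constant.

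(iii) Doubling the parameter of the resolvent restores convergence for every step size and the square-root rate, and keeps the communication sparse.

## 1 Introduction

Many learning problems over a network of $N$ nodes take the form

$$
\text{find } z^*\in\mathbb R^d \quad\text{such that}\quad \sum_{n=1}^N\frac1q\sum_{i=1}^q \mathcal B_{n,i}(z^*)=0, \tag{1}
$$

where the monotone operator $\mathcal B_{n,i}$ describes sample $i$ of node $n$. Shen et al. (2018) proposed DSBA for this problem. It evaluates one component resolvent per node and iteration, and it can be run with messages as sparse as the data. For $\mu$-strongly monotone, $1/L$-cocoercive components, they proved that $O((\kappa+q+\kappa_g)\log\frac1\epsilon)$ iterations suffice, where $\kappa=L/\mu$.

Their step size is $1/(24L)$, which is of the order an explicit method would use. The usual reason to pay for a resolvent is that it permits much larger steps, and both extreme cases of DSBA do permit them. With one node it is Point-SAGA (Defazio, 2016), and with one sample per node it is P-EXTRA (Shi et al., 2015b). One might therefore suspect that the restriction comes from the proof, and that DSBA with a larger step is an accelerated method.

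We show that the restriction comes from the algorithm. Let $\lambda$ be half of the largest total weight that a node gives to its neighbors. The results are the following.

1. **Ridge regression.** If $\lambda q\ge9$, there is a dataset of unit vectors with at most two nonzero entries on which DSBA diverges for all step sizes $\alpha\in[\alpha_0,\varepsilon_0/\mu]$ (Theorem 3). For small $\mu$, this interval contains the step $1/\sqrt{q\mu L}$ that accelerates Point-SAGA. Two nodes with 36 samples each are enough.
2. **Exact complexity.** If $\lambda q^2$ exceeds an absolute constant, the complexity with the best step size is $\Theta(\kappa+q+\sqrt{\kappa\kappa_g})$. If $\lambda q^2\le1/2$, every step size converges and the complexity is $\Theta(\sqrt{\kappa\kappa_g})$ (Corollary 1). Both statements hold for each individual network, with absolute constants.
3. **A repair.** If the resolvent uses the parameter $2\alpha$ while the rest of the method uses $\alpha$, every step size converges and the complexity drops to $O(q+\sqrt{\kappa(q+\kappa_g)})$ (Theorem 1). Thus neither the oracle nor the sparse protocol is responsible for the failure.

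### Notations

A variable without a node index stacks the variables of all nodes, and $N\times N$ matrices act on the node index. We write $\|x\|_M^2=\langle x,Mx\rangle$, and $M^\dagger$ for the pseudoinverse. The symbol $\mathbb E_t$ denotes expectation given the samples drawn before iteration $t$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 Related Work

**Table 1.** Complexities without the factor $\log\frac1\epsilon$. Finer condition numbers in the cited works are replaced by $\kappa$, and $C_0$ is an absolute constant.

| Method | Operators | Complexity |
|---|---|---|
| Point-SAGA, $N=1$ (Defazio, 2016) | gradients | $O(q+\sqrt{q\kappa})$ |
| ADFS (Hendrikx et al., 2021) | gradients | $O(q+\sqrt{\kappa(q+\kappa_g)})$ |
| DSBA (Shen et al., 2018) | monotone | $O(\kappa+q+\kappa_g)$ |
| DSBA, $\lambda q^2\ge C_0$ (this paper) | monotone | $\Theta(\kappa+q+\sqrt{\kappa\kappa_g})$ |
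| DSBA, $\lambda q^2\le1/2$ (this paper) | monotone | $\Theta(\sqrt{\kappa\kappa_g})$ |
| Doubled resolvent (this paper) | monotone | $O(q+\sqrt{\kappa(q+\kappa_g)})$ |

**Deterministic Methods:** EXTRA (Shi et al., 2015a) has complexity $O(\kappa+\kappa_g)$ (Li & Lin, 2020), and its implicit version P-EXTRA has no step size restriction. Scaman et al. (2017) established the optimal communication complexity $\sqrt{\kappa\kappa_g}$ for minimization over worst-case graphs.

**Stochastic Methods:** Condat & Richtárik (2024) prove linear convergence of Point-SAGA for every step size. Accelerated decentralized finite-sum minimization is achieved by Hendrikx et al. (2021) and Li et al. (2022). Kovalev et al. (2022) treat Lipschitz variational inequalities. Hendrikx et al. observe that the guarantee of DSBA is not accelerated, but their lower bound has order $\sqrt\kappa$ and cannot decide whether that guarantee is tight. We know of no earlier divergence example or matching lower bound for DSBA.

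The rate of our repaired method is known for gradients through the accelerated methods above. Choosing the resolvent parameter separately from the primal step is also familiar (Chambolle et al., 2018; Condat et al., 2025). Our point is that a factor of two suffices inside DSBA.

**Stability Analysis:** Negative results of a similar kind concern multi-block ADMM (Chen et al., 2016) and the heavy-ball method (Goujaud et al., 2023). Testing mean-square stability by the squared norm of a transfer function goes back at least to Willems & Blankenship (1971). Paquette et al. (2021) use Volterra equations of renewal type for SGD. Our energy function joins the EXTRA metric used by Shen et al. to the table term of Point-SAGA. The cross term in Section 9.3 is a standard primal-dual device (Qu & Li, 2019).

## 3 Preliminary

### 3.1 Monotone Operator

We assume that every component $\mathcal B$ satisfies, for all $x$ and $x'$,

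$$
\langle \mathcal B(x)-\mathcal B(x'),x-x'\rangle\ \ge\ \max\Big\{\mu\|x-x'\|^2,\ \tfrac1L\|\mathcal B(x)-\mathcal B(x')\|^2\Big\}, \tag{2}
$$

where $0<\mu\le L$. Then (1) has a unique root, and the resolvent $\mathcal J_{\alpha\mathcal B}=(I+\alpha\mathcal B)^{-1}$ is defined everywhere. On $\mathbb R^2=\mathbb C$, multiplication by $\omega$ satisfies (2) exactly when $\operatorname{Re}\omega\ge\max\{\mu,|\omega|^2/L\}$.

### 3.2 Power Series and Renewal Inequalities

For a sequence $(f^t)$, put $\hat f(w)=\sum_{t\ge0}f^tw^t$. For a rational function $F=\sum_{j\ge0}F_jw^j$, put $\|F\|_2^2=\sum_j|F_j|^2$. Writing $\int$ for the mean over the unit circle, we have

$$
\|F\|_2^2\ \ge\ \int|F|^2. \tag{3}
$$

Indeed, equality holds if $F$ has no pole in the closed unit disc, and otherwise the left side is infinite.

**Lemma 1.** *Let $v^t\ge0$ be not identically zero. Suppose that $v^t\ge\sum_{j=1}^t\pi_jv^{t-j}$ for all $t$, where $\pi_j\ge0$ and $1<\sum_j\pi_j\le\infty$. Then $\limsup_t(v^t)^{1/t}>1$.*

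*Proof.* See Section 9.1. ∎

## 4 Problem Formulation

Let $N,q\ge2$. The mixing matrix $W$ is symmetric, has nonnegative entries and respects the network. It satisfies $0\preceq W\preceq I$ and $\operatorname{null}(I-W)=\operatorname{span}\{\mathbf 1\}$. Put

$$
\Lambda=\tfrac12(I-W),\qquad \tilde W=I-\Lambda,\qquad \lambda=\max_n\Lambda_{nn},
$$

and number the nodes so that $\lambda=\Lambda_{11}$. As in Shen et al., $\gamma$ is the smallest positive eigenvalue of $\Lambda$, and $\kappa_g=1/\gamma$. We have $0<\lambda\le1/2$, and Gershgorin's theorem gives $\gamma\le\|\Lambda\|\le2\lambda$.

For a run on a given instance from a given starting point, define

$$
r=\limsup_{t\to\infty}\Big(\mathbb E\sum_n\|z_n^t-z^*\|^2\Big)^{1/t}.
$$

The run **diverges** if $r>1$. Its **complexity** is $1/(1-r)$ if $r<1$, and $\infty$ otherwise. Up to constants, this is the asymptotic number of iterations needed to halve the mean squared error.

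For fixed $W,q,\mu,L$, let $T(\alpha)$ be the supremum of the complexity of DSBA with step size $\alpha$, over all dimensions, all instances satisfying (2) and all starting points. We compare it with

$$
\Gamma(\alpha)=\frac1{\alpha\mu}+q+\alpha L\,(q+\kappa_g).
$$

## 5 Backward Aggregation with an Adjustable Resolvent

Algorithm 1 writes DSBA with an explicit multiplier $y$ and one extra parameter $c$. The factor $\alpha$ is absorbed into the table $\phi$, and $\bar\phi_n=\frac1q\sum_i\phi_{n,i}$.

> **Algorithm 1** (DSBA is the case $c=1$)
>
> Start all nodes at a common point, with $y^0=0$ and $\phi^0_{n,i}=\alpha\mathcal B_{n,i}(z_n^0)$. For $t=0,1,\dots$:
>
> 1. Set $x^t=\tilde Wz^t-y^t-\bar\phi^t$.
> 2. Each node $n$ independently draws $i=i_n^t$ uniformly from $\{1,\dots,q\}$.
> 3. Set $p_n^t=\mathcal J_{c\alpha\mathcal B_{n,i}}(x_n^t+c\,\phi^t_{n,i})$ and $\delta_n^t=(x_n^t-p_n^t)/c$.
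> 4. Set $\phi^{t+1}_{n,i}=\phi^t_{n,i}+\delta_n^t$, and keep the other entries.
> 5. Set $z^{t+1}=x^t-\delta^t$ and $y^{t+1}=y^t+\Lambda z^{t+1}$.

The new table entry equals $\alpha\mathcal B_{n,i}(p_n^t)$. With $\beta^t=\bar\phi^t+\delta^t$, steps 1 and 5 give

$$
\tilde W(z^{t+1}-z^t)+y^{t+1}=-\beta^t. \tag{4}
$$

Subtracting consecutive instances of step 1 eliminates $y$:

$$
x^t=2\tilde Wz^t-\tilde Wz^{t-1}+\tfrac{q-1}{q}\,\delta^{t-1}\qquad(t\ge1). \tag{5}
$$

**Remark 1.** For $c=1$ we have $z^{t+1}=p^t$, and by (5) the resolvent argument is the vector $\psi_n^t$ of Shen et al. The initial steps also agree, so the two algorithms coincide.

### 5.1 Implementation with Sparse Communication

The relay protocol of Shen et al. rests on two facts. Each $\delta_n^t$ is a difference of two outputs of one component, and the iterates can be reconstructed from these increments through (5) and $z^{t+1}=x^t-\delta^t$. Neither fact depends on $c$. The method with $c=2$ therefore has the same message sizes, storage and number of resolvent calls as DSBA.

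## 6 Convergence Analysis

In this section and its proofs, all variables are measured from the fixed point

$$
z_n=x_n=p_n=z^*,\qquad \phi_{n,i}=\alpha\mathcal B_{n,i}(z^*),\qquad y=-\bar\phi.
$$

The linear relations of Algorithm 1 still hold, and $y^t\in\operatorname{range}\Lambda$ by (1). Let $\phi_+^t$ stack the entries written at iteration $t$, and define

$$
\sigma^t=\langle\phi_+^t,p^t\rangle,\qquad D^t=\sum_{n,i}\|\phi^t_{n,i}\|^2,
$$

$$
V^t=\|z^t\|^2_{\tilde W}+\|y^t\|^2_{\Lambda^\dagger}+cD^t-q\|\bar\phi^t\|^2 .
$$

The starting point is an exact energy balance.

**Lemma 2.** *For all $\alpha,c>0$,*

$$
\mathbb E_tV^{t+1}-V^t=\mathbb E_t\Big[\big(2-\tfrac1q-c\big)\|\delta^t\|^2-2\sigma^t-\|z^{t+1}-z^t\|_{\tilde W}^2-\|z^{t+1}\|_\Lambda^2\Big].
$$

*Proof.* See Section 9.2. ∎

Only the first term can be positive. It can be removed by a larger $c$, absorbed by $\sigma^t$ when the step is small, or absorbed by the last two terms when mixing is slow. Put

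$$
H^t=\|z^t\|^2+\|y^t\|^2_{\Lambda^\dagger}+\big(1+\tfrac1{\alpha L}\big)D^t.
$$

**Theorem 1.** *Suppose that one of the following holds:*

- *(i) $c=2$;*
- *(ii) $c=1$ and $\alpha\le1/(4L)$;*
- *(iii) $c=1$ and $\lambda q^2\le1/2$.*

*Then $\mathbb EH^t\le\tau(1-1/\tau)^tH^0$ for all $t$, where $\tau=C\,\Gamma(\alpha)$ and $C$ is an absolute constant.*

*Proof.* See Section 9.3. ∎

For $c=2$, the step $\alpha=(\mu L(q+\kappa_g))^{-1/2}$ gives complexity $O(q+\sqrt{\kappa(q+\kappa_g)})$.

## 7 Divergence Analysis

From now on $c=1$. The mechanism of divergence can be seen in the identity

$$
\delta^t=(\tilde Wz^t-z^{t+1})-(y^t+\bar\phi^t).
$$

The multiplier moves at every iteration, while the table mean needs about $q$ iterations to follow it. The lag $y^t+\bar\phi^t$ is written into a random table entry, where it later acts as sampling noise and moves the multiplier again. We compute the gain of this loop.

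Define

$$
K(w)=(1-w)\tilde W+\frac{\Lambda}{1-w},\qquad k=K_{11},\qquad G(w)=\frac{1-w}{1-(1-1/q)w}.
$$

With $\zeta(w)=\sum_{t\ge0}z^{t+1}w^t$, equation (4) and the update $\bar\phi^{t+1}=\bar\phi^t+\delta^t/q$ become identities of formal power series:

$$
K\zeta=\tilde Wz^0-\hat\beta,\qquad \hat\beta=\frac{\hat\delta}{G}+\frac{\bar\phi^0}{1-w}. \tag{6}
$$

### 7.1 Monotone Operators

The loop can be unstable even when all components of each node are equal.

**Lemma 3.** *Let $\alpha\mathcal B_{n,i}(z)=\omega_nz$ on $\mathbb C$, with $\operatorname{Re}\omega_n>0$, and start at $1$. Put $\Omega=\operatorname{diag}(\omega_n)$ and $\Phi=G\,[K(\Omega+K)^{-1}]_{11}$. Then DSBA diverges if*

$$
\Big(1-\frac1q\Big)\|\Phi\|_2^2>2\operatorname{Re}\frac1{1+\omega_1}. \tag{7}
$$

*Proof.* See Section 9.4. ∎

Suppose that node 1 holds a pure rotation, the other nodes are pinned at the solution, and $q\to\infty$. The two sides of (7) can then be compared exactly.

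**Lemma 4.** *For real $s$, the function $\Psi=k/(\mathrm is+k)$ has no pole in the closed unit disc, and*

$$
\|\Psi\|_2^2-\frac2{1+s^2}=\frac{s^2-\lambda(4-3\lambda)}{s^2+\lambda(4-3\lambda)}.
$$

*Proof.* See Section 9.5. ∎

For $s^2=12\lambda$ the excess is at least $1/2$, whatever the network. This margin survives the passage to finite $q$ and to operators satisfying (2).

**Theorem 2.** *There is an absolute constant $C_0$ such that the following hold for every $W,q,\mu,L$.*

- *(a) $T(\alpha)\gtrsim\Gamma(\alpha)$ for every $\alpha>0$.*
- *(b) If $\lambda q^2\ge C_0$ and $C_0/L\le\alpha\le\lambda/(C_0\mu)$, then DSBA diverges on a linear instance in $\mathbb R^2$.*

*Proof.* See Section 9.6. ∎

**Corollary 1.** *With the best step size,*

$$
\inf_{\alpha>0}T(\alpha)\asymp
\begin{cases}
\kappa+q+\sqrt{\kappa\kappa_g}&\text{if }\lambda q^2\ge C_0,\\
\sqrt{\kappa\kappa_g}&\text{if }\lambda q^2\le1/2.
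\end{cases}
$$

*Proof.* Always $\Gamma(\alpha)\ge q+2\sqrt{\kappa\kappa_g}$. Put $\alpha_*=(\mu L\kappa_g)^{-1/2}$.

In the first case, a step with $T(\alpha)<\infty$ has $\alpha<C_0/L$ or $\alpha>\lambda/(C_0\mu)$. Accordingly $1/(\alpha\mu)\ge\kappa/C_0$ or $\alpha L\kappa_g\ge\kappa/(2C_0)$, so Theorem 2(a) gives the lower bound. Theorem 1(ii) with $\alpha=\min\{1/(4L),\alpha_*\}$ gives the upper bound.

In the second case $\kappa_g\ge q^2$, and we apply Theorem 2(a) and Theorem 1(iii), the latter with $\alpha=\alpha_*$. ∎

When $\lambda q^2\ge C_0$, the bound of Shen et al. is thus tight if $\kappa_g\le\kappa+q$, and is improved if $\kappa_g\gg\kappa+q$.

**Remark 2.** One can reach the second case by moving $W$ toward the identity. This leaves $\chi=\|\Lambda\|/\gamma$ unchanged and forces $\kappa_g\ge q^2\chi$. The complexity is then at least of order $\sqrt{\kappa\chi}$ full passes over the data, so the benefit of sampling is lost.

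### 7.2 Ridge Regression

Gradients contain no rotation, but nearly parallel samples produce a similar feedback. In $\mathbb R^{q+2}$, with basis $e_0,\dots,e_{q+1}$ and $0<\vartheta<\pi/2$, take

$$
a_{1,i}=\cos\vartheta\,e_0+\sin\vartheta\,e_i,\qquad a_{n,i}=e_0\quad(n\ge2). \tag{8}
$$

All responses are zero, so $\mathcal B_{n,i}(z)=\langle a_{n,i},z\rangle a_{n,i}+\mu z$, with $L=1+\mu$ and $z^*=0$. The starting point is $e_0+e_1+e_{q+1}$.

Divide the state $(z,y,\phi)$ by $\alpha$ and let $(1/\alpha,\alpha\mu)\to(0,0)$. The resolvents tend to the projections $I-a_{n,i}a_{n,i}^\top$, and the initial state tends to

$$
z^0=y^0=0,\qquad \phi^0_{n,i}=\langle a_{n,i},e_0+e_1\rangle a_{n,i}.
$$

We call the resulting process the *limit iteration*. Define $S_0$ and $S_1$ by

$$
\frac1{S_1}=1+\frac{\sin^2\vartheta}{q}\Big(\frac{[K^{-1}]_{11}}{G}-1\Big),\qquad
\frac1{S_0}=\frac1{S_1}+\cos^2\vartheta\Big(\frac1{Gk}-1\Big). \tag{9}
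$$

**Lemma 5.** *The limit iteration diverges if*

$$
\big(\|S_1\|_2^2-1\big)\big((q-1)\|S_0\|_2^2-1\big)>1. \tag{10}
$$

*If $\lambda q\ge9$, then (10) holds for all sufficiently small $\vartheta$.*

*Proof.* See Section 9.7. ∎

**Theorem 3.** *Suppose that $\lambda q\ge9$. There are positive $\vartheta,\alpha_0,\varepsilon_0,c_0$, depending only on $W$ and $q$, such that for every $\mu\in(0,1]$ the run of DSBA on (8) has the following properties.*

- *(a) It diverges whenever $\alpha_0\le\alpha\le\varepsilon_0/\mu$.*
- *(b) Its complexity is at least $c_0\kappa$ for every $\alpha>0$.*

*Proof.* See Section 9.8. ∎

Neither the dataset nor the starting point depends on $\alpha$ or $\mu$. For two nodes with $W=\frac12\mathbf 1\mathbf 1^\top$, the hypothesis reads $q\ge36$. On the same data, the tuned method with $c=2$ has complexity $O(\sqrt\kappa)$ as $\mu\to0$.

## 8 Conclusion

Sampling and mixing are each compatible with arbitrarily large backward steps, but their combination in DSBA is not. This makes the worst-case complexity linear in $\kappa$ unless the mixing weights are $O(q^{-2})$. A resolvent parameter twice as large removes the obstruction.

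Our divergence results are in mean square, the sense of the original guarantee, and we make no almost-sure claim. For ridge regression, the range $q^{-2}\ll\lambda\ll q^{-1}$ remains open.

## References

- Chambolle, A., Ehrhardt, M. J., Richtárik, P., and Schönlieb, C.-B. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.*, 2018.
- Chen, C., He, B., Ye, Y., and Yuan, X. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 2016.
- Condat, L., Gasanov, E., and Richtárik, P. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409, 2025.
- Condat, L. and Richtárik, P. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.
- Defazio, A. A simple practical accelerated method for finite sums. *NIPS*, 2016.
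- Goujaud, B., Taylor, A., and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. Preprint, 2023.
- Hendrikx, H., Bach, F., and Massoulié, L. An optimal algorithm for decentralized finite-sum optimization. *SIAM J. Optim.*, 2021.
- Kovalev, D., Beznosikov, A., Sadiev, A., Persiianov, M., Richtárik, P., and Gasnikov, A. Optimal algorithms for decentralized stochastic variational inequalities. *NeurIPS*, 2022.
- Li, H. and Lin, Z. Revisiting EXTRA for smooth distributed optimization. *SIAM J. Optim.*, 2020.
- Li, H., Lin, Z., and Fang, Y. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. *JMLR*, 2022.
- Paquette, C., Lee, K., Pedregosa, F., and Paquette, E. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. *COLT*, 2021.
- Qu, G. and Li, N. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Syst. Lett.*, 2019.
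- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- Shen, Z., Mokhtari, A., Zhou, T., Zhao, P., and Qian, H. Towards more efficient stochastic decentralized learning: faster convergence and sparse communication. *ICML*, 2018.
- Shi, W., Ling, Q., Wu, G., and Yin, W. EXTRA: an exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.*, 2015a.
- Shi, W., Ling, Q., Wu, G., and Yin, W. A proximal gradient algorithm for decentralized composite optimization. *IEEE Trans. Signal Process.*, 2015b.
- Willems, J. C. and Blankenship, G. L. Frequency domain stability criteria for stochastic systems. *IEEE Trans. Automat. Control*, 1971.

## 9 Supplementary Material

### 9.1 Proof of Lemma 1

Choose $\rho\in(0,1)$ with $\sum_j\pi_j\rho^j>1$. Multiplying the hypothesis by $\rho^t$ and summing gives $\hat v(\rho)\ge(\sum_j\pi_j\rho^j)\,\hat v(\rho)$. Since $\hat v(\rho)>0$, it must be infinite. Hence $\limsup_t(v^t)^{1/t}\ge1/\rho$. ∎

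### 9.2 Proof of Lemma 2

Pair (4) with $2z^{t+1}$ and use $\langle z^{t+1},y^{t+1}\rangle=\langle y^{t+1}-y^t,\Lambda^\dagger y^{t+1}\rangle$. This shows that the increment of $\|z\|_{\tilde W}^2+\|y\|_{\Lambda^\dagger}^2$ is

$$
-2\langle\beta^t,z^{t+1}\rangle-\|z^{t+1}-z^t\|^2_{\tilde W}-\|z^{t+1}\|_\Lambda^2 .
$$

Since $c\delta^t=x^t-p^t$, the increment of $cD$ is

$$
2c\langle\phi_+^t,\delta^t\rangle-c\|\delta^t\|^2=2\langle\phi_+^t,x^t\rangle-2\sigma^t-c\|\delta^t\|^2 .
$$

The overwritten entries have conditional mean $\bar\phi^t$, and $x^t=z^{t+1}+\delta^t$ is known before sampling. Therefore

$$
\mathbb E_t\langle\phi_+^t,x^t\rangle=\mathbb E_t\langle\beta^t,x^t\rangle
=\mathbb E_t\big[\langle\beta^t,z^{t+1}\rangle+\langle\bar\phi^t,\delta^t\rangle+\|\delta^t\|^2\big].
$$

Finally, the increment of $-q\|\bar\phi\|^2$ is $-2\langle\bar\phi^t,\delta^t\rangle-\|\delta^t\|^2/q$. Adding the three increments proves the identity. ∎

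### 9.3 Proof of Theorem 1

Write $\nu=\alpha\mu$ and $\ell=\alpha L$. We allow any deterministic initial state with $y^0\in\operatorname{range}\Lambda$. Put $\Sigma_m=\sum_{t<m}\mathbb E\sigma^t$. By (2),

$$
\sigma^t\ge\max\{\nu\|p^t\|^2,\ \|\phi_+^t\|^2/\ell\}.
$$

**Step 1: the table.** Summing $\mathbb E_tD^{t+1}=(1-1/q)D^t+\mathbb E_t\|\phi_+^t\|^2$ gives

$$
\frac1q\sum_{t<m}\mathbb ED^t\le D^0+\ell\Sigma_m. \tag{11}
$$

Let $\phi_-^t$ stack the overwritten entries. Then $\delta^t=\phi_+^t-\phi_-^t$ and $\beta^t=\phi_+^t-(\phi_-^t-\bar\phi^t)$. Both subtracted terms have conditional second moment at most $D^t/q$, so

$$
\max\Big\{\sum_{t<m}\mathbb E\|\delta^t\|^2,\ \sum_{t<m}\mathbb E\|\beta^t\|^2\Big\}\le4\ell\Sigma_m+2D^0. \tag{12}
$$

**Step 2: total dissipation.** We claim that, for every $m$,

$$
\Sigma_m+\mathbb E\big[\|z^m\|^2+\|y^m\|^2_{\Lambda^\dagger}\big]\lesssim H^0. \tag{13}
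$$

Since $\tilde W\succeq I/2$ and $D\ge q\|\bar\phi\|^2$, we have $\frac12\|z\|^2+\|y\|^2_{\Lambda^\dagger}\le V\le2H$. In case (i), summing Lemma 2 proves (13). In case (ii), Lemma 2 and (12) give $\mathbb EV^m+\Sigma_m\le V^0+2D^0$, which also suffices.

In case (iii), put $g^t=y^t+\bar\phi^t$ and $h^t=g^t-\Lambda z^t$. Then $h^{t+1}=g^t+\delta^t/q$ and $\tilde Wz^t-z^{t+1}=g^t+\delta^t$. Expanding squares gives

$$
\begin{aligned}
\|z^{t+1}-z^t\|^2_{\tilde W}+\|z^{t+1}\|^2_\Lambda&=\|z^t\|^2_{\tilde W\Lambda}+\|g^t+\delta^t\|^2,\\
(1-\tfrac1q)\|\delta^t\|^2-\|g^t+\delta^t\|^2&=(q-1)\|g^t\|^2-q\|h^{t+1}\|^2,\\
(q-1)\|g^t\|^2&=q\|h^t\|^2+q(q-1)\|\Lambda z^t\|^2-\|h^t-(q-1)\Lambda z^t\|^2 .
\end{aligned}
$$

Here $\|\Lambda\|\le q^{-2}$, so $q(q-1)\Lambda^2\preceq\tilde W\Lambda$. Lemma 2 therefore yields

$$
\mathbb E_t\big[V^{t+1}+q\|h^{t+1}\|^2+2\sigma^t\big]\le V^t+q\|h^t\|^2 .
$$

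Moreover $q\|h^0\|^2\le3q(\|y^0\|^2+\|\bar\phi^0\|^2+\|\Lambda z^0\|^2)\le3H^0$. This proves (13).

**Step 3: summing the error.** By (11)–(13) and $z^{t+1}=p^t+(c-1)\delta^t$,

$$
\Big(1+\frac1\ell\Big)\sum_t\mathbb ED^t\lesssim q(1+\ell)H^0,\qquad
\sum_t\mathbb E\|z^t\|^2\lesssim\Big(\frac1\nu+1+\ell\Big)H^0 .
$$

For the multiplier, put $R^t=\langle\Lambda^\dagger y^t,\tilde Wz^t\rangle$. Pairing (4) with $\Lambda^\dagger y^{t+1}$ gives

$$
\|y^{t+1}\|^2_{\Lambda^\dagger}=R^t-R^{t+1}+\langle\Lambda^\dagger\Lambda z^{t+1},\tilde Wz^t\rangle-\langle\Lambda^\dagger y^{t+1},\beta^t\rangle .
$$

By Young's inequality,

$$
\|y^{t+1}\|^2_{\Lambda^\dagger}\le2(R^t-R^{t+1})+\|z^t\|^2+\|z^{t+1}\|^2+\kappa_g\|\beta^t\|^2 .
$$

Sum this inequality over $t<m$. By (13), the boundary terms have expectation $O(\sqrt{\kappa_g}\,H^0)$, and $\sqrt{\kappa_g}\le1/\nu+\ell\kappa_g$. By (12), (13) and $D^0\le\ell H^0$, the last term contributes $O(\ell\kappa_gH^0)$. Altogether,

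$$
\sum_{t\ge0}\mathbb EH^t\le\tau H^0,\qquad \tau=C\,\Gamma(\alpha).
$$

**Step 4: the rate.** Apply this bound conditionally at time $t$. The tails $U_t=\sum_{j\ge t}\mathbb EH^j$ satisfy $U_t\le\tau(U_t-U_{t+1})$. Hence $\mathbb EH^t\le U_t\le(1-1/\tau)^t\tau H^0$. ∎

### 9.4 Proof of Lemma 3

Put $\xi_n^t=\phi^t_{n,i_n^t}-\bar\phi_n^t$. These variables have conditional mean zero, and they are pairwise orthogonal across nodes and times. The local update reads

$$
z_n^{t+1}=\frac{x_n^t+\bar\phi_n^t+\xi_n^t}{1+\omega_n},\qquad
\delta_n^t=\frac{\omega_nx_n^t-\bar\phi_n^t-\xi_n^t}{1+\omega_n}.
$$

It changes $\sum_i|\phi_{n,i}-\bar\phi_n|^2$ by $2\langle\xi_n^t,\delta_n^t\rangle+(1-1/q)|\delta_n^t|^2$. Thus $v_n^t=\mathbb E|\xi_n^t|^2$ satisfies

$$
v_n^{t+1}=\Big(1-\frac2q\operatorname{Re}\frac1{1+\omega_n}\Big)v_n^t+\frac{q-1}{q^2}\,\mathbb E|\delta_n^t|^2,
\qquad
\mathbb E|z_n^{t+1}|^2\ge\frac{v_n^t}{|1+\omega_n|^2}. \tag{14}
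$$

The coefficient of $v_n^t$ is positive. Also $v_n^1>0$, because $\delta_n^0=-\omega_n^2/(1+\omega_n)$. These facts use only the operators of node $n$.

Now substitute $\beta^t=\Omega z^{t+1}-\xi^t$ into (6). Up to a deterministic series,

$$
\hat\delta=-GK(\Omega+K)^{-1}\hat\xi .
$$

The inverse exists as a power series because $K(0)=I$. Orthogonality gives $\mathbb E|\delta_1^t|^2\ge\sum_{j=0}^t|\Phi_j|^2v_1^{t-j}$. Inserting this into (14) produces a renewal inequality with nonnegative kernel of total mass

$$
1+\frac1q\Big[\Big(1-\frac1q\Big)\|\Phi\|_2^2-2\operatorname{Re}\frac1{1+\omega_1}\Big].
$$

Under (7) the mass exceeds one. Lemma 1 and the second part of (14) finish the proof. ∎

### 9.5 Proof of Lemma 4

Let

$$
Q(w)=(1-w)(\mathrm is+k)=(1+\mathrm is)-(2-2\lambda+\mathrm is)w+(1-\lambda)w^2 .
$$

We have $Q(1)=\lambda$, and $\operatorname{Re}k>0$ elsewhere in the closed unit disc. So $Q$ has no zero there, and $\Psi=1-\mathrm is(1-w)/Q$ has no pole there.

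On the circle, put $u=|1-w|^2$. Direct expansion gives

$$
\begin{aligned}
w\overline Q&=\Big(\lambda-\frac{2-\lambda}2u+s\operatorname{Im}w\Big)+\mathrm i\Big(\lambda\operatorname{Im}w+\frac s2u\Big),\\
\operatorname{Re}\big[(1+\mathrm is-(1-\lambda)w^2)\overline Q\,\big]&=\lambda^2+\Big(\lambda(1-\lambda)+\frac{s^2}2\Big)u+\lambda s\operatorname{Im}w .
\end{aligned}
$$

Divide by $|Q|^2$ and integrate. By the mean value property, the left sides give $0$ and $1$. With

$$
I_0=\int\frac1{|Q|^2},\qquad I_1=\int\frac u{|Q|^2},\qquad I_2=\int\frac{\operatorname{Im}w}{|Q|^2},
$$

we obtain successively

$$
\lambda I_2=-\frac s2I_1,\qquad \lambda^2I_0=\frac{\lambda(2-\lambda)+s^2}2I_1,\qquad 1=\lambda^2I_0+\lambda(1-\lambda)I_1 .
$$

Therefore $I_1=2/(s^2+\lambda(4-3\lambda))$. Finally,

$$
\|\Psi\|_2^2=1-2\operatorname{Re}\frac{\mathrm is}{1+\mathrm is}+s^2I_1=\frac2{1+s^2}-1+s^2I_1 ,
$$

which is the stated formula. ∎

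### 9.6 Proof of Theorem 2

**Part (a).** We use three real scalar instances, again with $\nu=\alpha\mu$ and $\ell=\alpha L$.

First take $\alpha\mathcal B_{n,i}(z)=\nu z$ and start at $1$. Since $\mathbb E\beta^t=\nu\,\mathbb Ez^{t+1}$, equation (4) gives $\mathbb Ez^t=(1+\nu)^{-t}\mathbf 1$. Hence

$$
r\ge(1+\nu)^{-2}\ge1-2\nu. \tag{15}
$$

Next take $\alpha\mathcal B_{n,i}(z)=\ell z$ and start at $1$. Dropping the $\delta$ term in (14) gives

$$
r\ge1-\frac2{q(1+\ell)}. \tag{16}
$$

It remains to obtain the term $\ell\kappa_g$. If $\ell^2<4\gamma$, then $\ell\kappa_g<4/\ell\le4/\nu$, and (15) suffices. Otherwise take $\alpha\mathcal B_{n,i}(z)=\ell z+f_n$, where $\Lambda f=\gamma f\ne0$, and start at $z^*=0$. By (6),

$$
\mathbb E\zeta(w)=\frac{-f}{(1-\gamma)(1-w)^2+\ell(1-w)+\gamma}.
$$

The denominator is positive at $w=1$. At $w=1+2\gamma/\ell$ it is at most $4\gamma^2/\ell^2-\gamma\le0$. So the radius of convergence is at most $1+2\gamma/\ell$, and $r\ge1-4\gamma/\ell$. The three bounds give $T(\alpha)\gtrsim\Gamma(\alpha)$.

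**Part (b).** Let $\eta\in(0,1/18)$ be a small absolute constant, fixed at the end. Put

$$
M=\eta^{-3},\quad C_0=13M,\quad s^2=12\lambda,\quad \omega_1=\frac\lambda M+\mathrm is,\quad \omega_n=M\ \ (n\ge2).
$$

Each $\omega_n$ has $\operatorname{Re}\omega_n\ge\lambda/M\ge\alpha\mu$ and $|\omega_n|^2/\operatorname{Re}\omega_n\le13M\le\alpha L$. The instance of Lemma 3 therefore satisfies (2). We verify (7).

Let $*$ denote the indices $2,\dots,N$. The Schur complement formula gives

$$
\frac\Phi G=\frac{k+e}{\omega_1+k+e},\qquad e=-K_{1*}(MI+K_{**})^{-1}K_{*1}.
$$

On the circle, with $u=|1-w|^2>0$, the Hermitian part of $K$ is $(u\tilde W+\Lambda)/2$. Consequently

$$
\|(MI+K_{**})^{-1}\|\le1/M,\qquad \min\{|k|,|\mathrm is+k|\}\ge\lambda/2 .
$$

Also $K_{*1}=\frac{w(2-w)}{1-w}\Lambda_{*1}$, and the absolute entries of $\Lambda_{*1}$ sum to $\lambda$. Hence $|e|\le9\lambda^2/(Mu)$.

On the arc $u\ge\eta^2\lambda$, we have $|e|\le9\eta\lambda$. Since $\lambda/M\le\eta\lambda$ and $q(q-1)\lambda\ge M$, it follows that

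$$
\Big|\frac\Phi G\Big|\ge\frac{1-18\eta}{1+20\eta}|\Psi|,\qquad
\Big(1-\frac1q\Big)|G|^2=\frac{q(q-1)u}{1+q(q-1)u}\ge1-\eta .
$$

The complementary arc has normalized length at most $\eta$. On it, $|k|\ge\sqrt\lambda\,(1/\eta-\eta)\ge2|s|$, so $|\Psi|\le2$. By (3),

$$
\Big(1-\frac1q\Big)\|\Phi\|_2^2\ge(1-\eta)\Big(\frac{1-18\eta}{1+20\eta}\Big)^2\big(\|\Psi\|_2^2-4\eta\big).
$$

Lemma 4 gives $\frac2{1+s^2}+\frac12\le\|\Psi\|_2^2\le3$. The left side of (7) is therefore at least $\frac2{1+s^2}+\frac12-O(\eta)$, with an absolute implied constant. The right side is at most $\frac2{1+s^2}+2\eta$. A small enough absolute $\eta$ proves (7). ∎

### 9.7 Proof of Lemma 5

**Step 1: reduction to node 1.** In the limit iteration, each $\phi_{n,i}$ remains a multiple of $a_{n,i}$, and $\delta_n^t=\langle a_{n,i},x_n^t\rangle a_{n,i}$ for the sampled $i$. Coordinate $q+1$ vanishes.

In coordinate $0$, the iterates of all nodes $n\ge2$ vanish. In coordinates $1,\dots,q$, their vectors $\beta_n^t$ vanish. So (6) gives

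$$
\zeta_{1,0}=-\hat\beta_{1,0}/k,\qquad \zeta_{1,j}=-[K^{-1}]_{11}\,\hat\beta_{1,j}\quad(1\le j\le q). \tag{17}
$$

Let $A$ be the matrix with rows $a_{1,i}^\top$, and put $m^t=Ax_1^t\in\mathbb R^q$. Let $b^t\in\mathbb R^q$ have entry $qm_i^t$ at $i=i_1^t$ and zeros elsewhere. Then $\delta_1^t=A^\top b^t/q$, and $\xi^t=b^t-m^t$ is a martingale difference.

Write $\Pi=\mathbf 1\mathbf 1^\top/q$. Substituting (6) and (17) into $m^t=A(z_1^{t+1}+\delta_1^t)$ gives, up to a deterministic series,

$$
\hat m=-\Big[\cos^2\vartheta\Big(\frac1{Gk}-1\Big)\Pi+\frac{\sin^2\vartheta}q\Big(\frac{[K^{-1}]_{11}}G-1\Big)I\Big](\hat m+\hat\xi).
$$

By (9), again up to a deterministic series,

$$
\hat m=\big[(S_0-1)\Pi+(S_1-1)(I-\Pi)\big]\hat\xi,\qquad S_0(0)=S_1(0)=1. \tag{18}
$$

**Step 2: the renewal inequality.** Put $f^t=\mathbb E\|\Pi m^t\|^2$ and $g^t=\mathbb E\|(I-\Pi)m^t\|^2$. The conditional covariance of $\xi^t$ is $q\operatorname{diag}((m_i^t)^2)-m^t(m^t)^\top$. Taking traces,

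$$
\mathbb E\|\Pi\xi^t\|^2=g^t,\qquad \mathbb E\|(I-\Pi)\xi^t\|^2=(q-1)f^t+(q-2)g^t .
$$

Orthogonality in (18) now gives

$$
f^t\ge\sum_{j=1}^tS_{0,j}^2\,g^{t-j},\qquad
g^t\ge\sum_{j=1}^tS_{1,j}^2\big[(q-1)f^{t-j}+(q-2)g^{t-j}\big].
$$

Substituting the first inequality into the second gives a renewal inequality for $g$ whose kernel has mass equal to the left side of (10).

The vector $m^0=-A\bar\phi_1^0$ satisfies $m_1^0-m_2^0=-\sin^3\vartheta/q$, so $g^0>0$. Since $AA^\top\succeq\sin^2\vartheta\,I$, taking the conditional variance of $z_1^{t+1}$ gives

$$
\mathbb E\|z_1^{t+1}\|^2\ge q^{-2}\,\mathbb E\|A^\top\xi^t\|^2\ge q^{-2}\sin^2\vartheta\;g^t .
$$

Lemma 1 proves the first assertion.

**Step 3: the norm of $S_0$.** As $\vartheta\to0$, the series $S_0$ converges coefficientwise to

$$
Gk=\frac{1-2(1-\lambda)w+(1-\lambda)w^2}{1-(1-1/q)w}.
$$

By Fatou's lemma, $\liminf\|S_0\|_2^2\ge\|Gk\|_2^2$. Summing the geometric tail of the coefficients, and using $q\ge9/\lambda\ge18$,

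$$
\begin{aligned}
\|Gk\|_2^2&=1+\Big(1-2\lambda+\frac1q\Big)^2+\frac{q^2}{2q-1}\Big(\lambda-\frac{2\lambda}q+\frac1{q^2}\Big)^2\\
&\ge1+(1-2\lambda)^2+\frac{\lambda^2(q-4)}2\\
&\ge2+\lambda\Big(\frac{\lambda q}2-4\Big)\ \ge\ 2+\frac9{2q}\ >\ 2+\frac3{q-1}.
\end{aligned}
$$

Hence the second factor of (10) has lower limit strictly greater than $2q$.

**Step 4: the norm of $S_1$.** Here $W$ and $q$ are fixed. Diagonalizing $\Lambda$, whose kernel is spanned by $\mathbf 1$, gives

$$
[K^{-1}]_{11}=\frac1{N(1-w)}+O(|1-w|)\qquad(w\to1).
$$

Put $\theta_0=\sin\vartheta/(q\sqrt N)$. Since $1/G=\frac1{q(1-w)}+1-\frac1q$, equation (9) gives

$$
\frac{(1-w)^2}{S_1}=(1-w)^2+\theta_0^2+(q-1)\theta_0^2(1-w)+O(\theta_0^2|1-w|^2).
$$

Take $w=e^{-\mathrm i\theta}$ with $\theta=\theta_0+h\theta_0^2$ and $h$ in a bounded interval. Using $(1-w)^2=-\theta^2+\mathrm i\theta^3+O(\theta^4)$, the right side becomes $\theta_0^3(\mathrm iq-2h)+O(\theta_0^4)$. Therefore

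$$
\theta_0^2\,|S_1-1|^2\longrightarrow\frac1{q^2+4h^2}
$$

uniformly on bounded intervals of $h$. Apply (3) to $S_1-1$, keep only these arcs and their conjugates, and then let the interval grow. This yields

$$
\liminf_{\vartheta\to0}\big(\|S_1\|_2^2-1\big)\ge\frac1\pi\int_{-\infty}^\infty\frac{dh}{q^2+4h^2}=\frac1{2q}.
$$

Together with Step 3, this proves (10) for all small $\vartheta$. ∎

### 9.8 Proof of Theorem 3

Fix $\vartheta$ as in Lemma 5.

**Part (a).** The scaled state $X^t=(z^t,y^t,\phi^t)/\alpha$ evolves by independent, identically distributed random matrices. Its second moment is therefore $\mathcal L^t(X^0X^{0\top})$, for a linear map $\mathcal L$ on a finite-dimensional space.

For a unit data vector $a$, the resolvent is

$$
\frac{I-aa^\top}{1+\alpha\mu}+\frac{aa^\top}{1+\alpha\mu+\alpha}.
$$

Thus $\mathcal L$ and $X^0$ are continuous in $(1/\alpha,\alpha\mu)$ at $(0,0)$, where they describe the limit iteration. The rational function

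$$
F(w)=\sum_t\mathbb E\|z^t/\alpha\|^2\,w^t
$$

is a fixed linear functional of $(I-w\mathcal L)^{-1}(X^0X^{0\top})$.

By Lemma 5, the limiting $F$ has a pole $w_0$, of some order $j$, in the open unit disc. Choose a small circle around $w_0$ inside the disc, enclosing no other pole, on which the limiting $I-w\mathcal L$ is invertible. The integral of $(w-w_0)^{j-1}F(w)$ around this circle is nonzero.

By continuity, the integral stays nonzero whenever $1/\alpha\le1/\alpha_0$ and $\alpha\mu\le\varepsilon_0$, for suitable positive $\alpha_0$ and $\varepsilon_0$. For these parameters $F$ still has a pole in the open unit disc, so $r>1$.

**Part (b).** By (a), only $\alpha<\alpha_0$ and $\alpha>\varepsilon_0/\mu$ remain.

Coordinate $q+1$ evolves as the first instance of Section 9.6. By (15), the complexity is at least $1/(2\alpha_0\mu)$ when $\alpha<\alpha_0$.

In coordinate $0$, every component of node 2 acts as multiplication by $L$, and the starting value is $1$. Since (14) uses only the operators of that node, (16) applies. The complexity is therefore at least $q(1+\alpha L)/2\ge\varepsilon_0/\mu$ when $\alpha>\varepsilon_0/\mu$.

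As $\kappa\le2/\mu$, we may take $c_0=\min\{1/(4\alpha_0),\ \varepsilon_0/2\}$. ∎
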